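\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[T1]{fontenc}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\KL}{\mathrm{KL}}

\title{Global Convergence of On-Policy Training for Neural Diffusion Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural diffusion samplers, such as the path integral sampler and continuous generative flow networks, sample from an unnormalized density by simulating a diffusion whose drift is a neural network. In on-policy training, the network learns from trajectories that it generates itself. The objective is non-convex, and training often settles on a sampler that misses modes of the target. It has been an open question whether training eventually recovers from this mode collapse. We prove that it does for wide networks and every positive $C^2$ density on a torus, once the number $K$ of diffusion steps exceeds an explicit threshold. A time-conditioned ReLU network, trained by stochastic gradient descent on the trajectory balance or log-variance loss, approaches the global minimum at rate $1/t$ in the training time $t$, with width polynomial in $t$. The Kullback--Leibler error of the minimizer is $O(1/K)$. No log-concavity, added exploration or regularization is needed. We also give convergence theorems for the infinite-width dynamics on $\R^d$, and show that collapse can last for a time exponential in the squared distance between the modes.
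\end{abstract}

\section{Introduction}

Diffusion samplers \cite{TR,PIS,DDS} draw samples from a density known up to normalization by simulating a stochastic process with a neural network drift. The drift is trained with a reverse Kullback--Leibler (KL) divergence between path measures, with the log-variance loss \cite{NR,RB}, or with the trajectory balance loss of generative flow networks (GFlowNets) \cite{TB,Lahlou}. Training is called on-policy when the trajectories come from the current sampler. In that case the three losses have the same expected gradient \cite{NR,Malkin}.

The main weakness of these methods is \emph{mode collapse} \cite{RB,Blessing}. A sampler that rarely visits a mode receives almost no gradient signal from it, and the loss flattens at a suboptimal value. Since the objective is non-convex, even as a function of the drift, it is not clear whether such a plateau ever ends. In this paper we prove that, for wide networks, on-policy training converges to a global minimizer.

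We consider target distributions
\begin{equation*}
\pi(dx)=Z^{-1}e^{-g(x)}\gamma(dx),
\end{equation*}
where $\gamma$ is the standard Gaussian measure on $\R^d$ and $Z$ is unknown. Fix a number of steps $K$ and let $h=1/K$. A \emph{drift} is a family $u=(u_k)_{k=0}^{K-1}$ of bounded measurable maps $\R^d\to\R^d$. It defines the sampler
\begin{equation}\label{eq:chain}
X_0=0,\qquad X_{k+1}=X_k+h\,u_k(X_k)+\sqrt h\,\xi_k,
\end{equation}
where the $\xi_k$ are independent with law $\gamma$. Let $\PP^u$ be the law of the path and let $\PP^\pi=Z^{-1}e^{-g(X_K)}\PP^0$. The objective function is
\begin{equation}\label{eq:J}
J(u)=\KL(\PP^u\|\PP^\pi)=\E\Big[\frac h2\sum_{k=0}^{K-1}|u_k(X_k)|^2+g(X_K)\Big]+\log Z .
\end{equation}
Under $\PP^\pi$ the endpoint has law $\pi$, so $\KL(\mathrm{Law}(X_K)\|\pi)\le J(u)$.

It is known that a neural drift with small sampling error \emph{exists} \cite{TR}, but this does not show that training finds it. For GFlowNets, global convergence has been proven for balance losses on finite graphs \cite{Brunswic}, and stationary points of parametrized models are known to be optimal up to a residual that the gradient does not see \cite{Hu}. Minimizing (\ref{eq:J}) is also a stochastic control problem. The convergence results of \cite{RSZ,ZL,HRX} for such problems concern methods that update the control separately at each state. The results of \cite{WCYW} for neural policy gradient methods concern softmax policies, and use a projection and assumptions on the visited distributions. To our knowledge, no global convergence theorem was available for on-policy gradient training of a neural diffusion sampler.

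There are three difficulties. First, changing the drift at one step changes the states on which all later steps are evaluated. The gradient therefore steers the sampler away from regions where the later drifts are poor, and those regions then receive less training. Second, in the wide limit the gradient is multiplied by the neural tangent kernel \cite{Jacot}, whose eigenvalues accumulate at zero. A small gradient does not imply a small error, and the parameters could diverge. Third, a bound on $J$ controls the drift only in $L^2$, and $J$ is not weakly continuous. Classifying the fixed points is therefore not enough, because an increasingly oscillatory drift can be almost stationary without approaching a fixed point.

Our approach is to test the gradient against the current error, one time step at a time. We show that the effect of the later steps is quadratic in their error, which yields an inequality of the form
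\begin{equation}\label{eq:informal}
J(u)-\min J\le C\,\norm{\nabla J(u)}\,\norm{u-\hat u}+\text{approximation error of }\hat u
\end{equation}
on every sublevel set. The norms are those of the kernel. A gradient flow dissipates a finite amount of energy, so the product on the right cannot stay bounded away from zero. This proves global convergence without compactness. Once the loss is small, the distance to the optimal drift decreases, which gives the rate $1/t$.

Several ingredients come from earlier work. We use the performance difference identity of \cite{KL}. Backward induction was used to exclude suboptimal stationary points of policy gradient objectives in \cite{BR}, and was made quantitative for finite-dimensional policies in \cite{CHZ}. Weighing the gradient against the distance travelled goes back to Cerami's condition \cite{Cerami} and to the analysis of greedy algorithms \cite{Jones,DT}. To pass from qualitative convergence to a bound on the last iterate, we combine the distance to a fixed comparator with monotonicity of the loss. This follows \cite{SSC}, where global convergence is proven for physics-informed networks.

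Section \ref{S:main} gives the assumptions and summarizes the results, and Section \ref{S:alg} derives the training dynamics. Section \ref{S:fixed} studies the optimal drift and proves the one-step inequality. For targets on a torus, Section \ref{S:limit} proves convergence of the limit dynamics and Section \ref{S:finite} treats finite networks. Section \ref{S:Rd} considers targets on $\R^d$. Section \ref{S:lower} bounds the duration of mode collapse from below.

\section{Assumptions and Main Results}\label{S:main}

We write $\norm{u}_\infty=\sup_{k,x}|u_k(x)|$ and use the operator norm for matrices. The drift $\Pi_ku$ equals $u$ at step $k$ and vanishes at the other steps. The heat semigroup is $P_sf(x)=\E f(x+\sqrt s\,\xi)$ with $\xi\sim\gamma$. We set
\begin{equation*}
J^*=\inf_uJ(u),\qquad \cE(u)=J(u)-J^*,
\end{equation*}
where the infimum is over all drifts.

\subsection{Main Assumptions}

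\begin{assumption}\label{A:target}
The function $g$ is $C^2$, with $|\nabla g|\le G$ and $\norm{\nabla^2g}\le L$ for some $G,L>0$. The number of steps satisfies $K\ge4M$, where $M=\max(2L,8G^2)$.
\end{assumption}

This allows any number of modes. For example, a mixture of unit-covariance Gaussians with means of norm at most $R$ has $G=R$ and $L=R^2$. Assumption \ref{A:target} is in force in Sections \ref{S:fixed}--\ref{S:Rd}. Sections \ref{S:limit} and \ref{S:finite} also use the next assumption.

\begin{assumption}\label{A:periodic}
The function $g$ has period $\ell$ in each coordinate.
\end{assumption}

This is the setting of sampling on the torus $\mathbb T=\R^d/\ell\mathbb Z^d$, as for torsion angles. Let $p_s$ be the density of $\sqrt s\,\xi$ modulo $\ell$. For any positive $C^2$ function $f$ on $\mathbb T$, the choice $g=\log(p_1/f)$ makes the image of $\pi$ on $\mathbb T$ proportional to $f$. The output of the sampler is then $X_K$ modulo $\ell$.

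In the periodic case we use one network for all time steps. Its input is
\begin{equation*}
z(k,x)=\frac1{\sqrt{d+2}}\Big(1,\cos\tfrac{\pi k}K,\sin\tfrac{\pi k}K,\big(\cos\tfrac{2\pi x_j}\ell,\sin\tfrac{2\pi x_j}\ell\big)_{j=1}^d\Big)\in\mathbb S^{2d+2},
\end{equation*}
and its output, with $\sigma(y)=\max(y,0)$, is
\begin{equation}\label{eq:net}
u_k(x;\theta)=\frac1{\sqrt N}\sum_{i=1}^Nc^i\sigma\big(w^i\cdot z(k,x)\big).
\end{equation}
All parameters $\theta=(c^i,w^i)_{i=1}^N$ are trained.

\begin{assumption}\label{A:net}
The width $N$ is even. For $i\le N/2$, the entries of $w^i\in\R^{2d+3}$ are initialized as standard Gaussians and those of $c^i\in\R^d$ as random signs, all independently. Also $(c^{i+N/2},w^{i+N/2})=(-c^i,w^i)$ at initialization, so the initial drift is zero.
\end{assumption}

The neural tangent kernel of (\ref{eq:net}) is $\kappa I_d$, where
\begin{equation}\label{eq:ntk}
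\kappa(z,z')=\E\big[\sigma(w\cdot z)\sigma(w\cdot z')+(z\cdot z')\mathbf 1_{w\cdot z>0}\mathbf 1_{w\cdot z'>0}\big],\qquad\kappa(z,z)=1.
\end{equation}
We regard it as a kernel on pairs $(k,x)$. For any bounded continuous kernel $\kappa$ on such pairs, let $\cH$ be the reproducing kernel Hilbert space (RKHS) of $\kappa I_d$. Its elements are drifts. Section \ref{S:limit} uses only two properties of this space, which Lemma \ref{L:ntk} verifies for (\ref{eq:ntk}).

\begin{assumption}\label{A:kernel}
The space $\cH$ is a dense subspace of the continuous $\ell$-periodic drifts with the norm $\norm{\cdot}_\infty$. There is a $\Lambda<\infty$ such that $\Pi_k\phi\in\cH$ and $\norm{\Pi_k\phi}_\cH\le\Lambda\norm{\phi}_\cH$ for all $k$ and all $\phi\in\cH$.
\end{assumption}

\subsection{Summary of Main Results}

Theorem \ref{T:opt} shows that $J$ has a smooth minimizer $u^*$, and that every drift satisfies
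\begin{equation}\label{eq:accuracy}
\KL(\mathrm{Law}(X_K)\|\pi)\le\cE(u)+\frac{2dM^2}K .
\end{equation}

Theorem \ref{T:global} proves that, under Assumptions \ref{A:target}, \ref{A:periodic} and \ref{A:kernel}, the infinite-width dynamics satisfy
\begin{equation*}
\lim_{t\to\infty}\cE(u(t))=0
\end{equation*}
from every continuous periodic initial drift. This includes drifts that have already collapsed onto one mode.

Theorem \ref{T:sgd} is our main result. It concerns the finite network (\ref{eq:net}), trained by stochastic gradient descent (SGD) with learning rate $\eta$ on the trajectory balance or log-variance loss. For $T$ large, $N\ge CT^{14}$ and $\eta\le1/(CT^3)$, with high probability the $n$-th iterate satisfies
\begin{equation*}
\KL(\mathrm{Law}(X_K)\|\pi)\le\frac C{n\eta}+\frac{2dM^2}K\qquad\text{for all }1\le n\le T/\eta .
\end{equation*}

Theorems \ref{T:Rd} and \ref{T:clip} treat the infinite-width dynamics on $\R^d$, with one network per step. The first gives $\cE(u(t))=o(1/t)$ whenever $u^*\in\cH$. For Mat\'ern kernels, this covers every target with $\nabla g\in L^2(\R^d)$. The second covers all targets in Assumption \ref{A:target} when the drift is clipped at radius $G$. Its constant, $14e^{26G^2}$, does not depend on $K$ or $d$.

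Theorem \ref{T:lower} shows that a waiting time of $e^{cG^2}$ does occur, with or without clipping. It also shows that collapse can be permanent if the condition on $K$ is dropped.

The results have two limitations besides the restriction to the kernel regime. Our bound on the waiting time in the periodic case is doubly exponential in a polynomial of $K$, $d$ and $\ell$, and we do not claim that it is sharp. On $\R^d$, we leave open the case where the drift is not clipped and $u^*\notin\cH$.

\section{Gradient Descent Algorithm for Diffusion Samplers}\label{S:alg}

For a path $(X_0,\dots,X_K)$, define
\begin{equation*}
\cL_u=\sum_k\Big(u_k(X_k)\cdot(X_{k+1}-X_k)-\frac h2|u_k(X_k)|^2\Big),\qquad S=\cL_u+g(X_K).
\end{equation*}
Then $d\PP^u/d\PP^0=e^{\cL_u}$ and $J(u)=\E S+\log Z$. Unless stated otherwise, expectations refer to the chain (\ref{eq:chain}) driven by $u$. For a path generated by $u$, the derivative of $\cL_u$ in a direction $\phi$, with the path held fixed, is $\sqrt h\sum_k\phi_k(X_k)\cdot\xi_k$. It has mean zero.

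\begin{lemma}\label{L:grad}
Let $g$ be Lipschitz. Then $J$ is Fr\'echet differentiable for $\norm{\cdot}_\infty$, both $J$ and $DJ$ are bounded and Lipschitz on bounded sets, and
\begin{equation}\label{eq:DJ}
DJ(u)[\phi]=\E\Big[S\,\sqrt h\sum_k\phi_k(X_k)\cdot\xi_k\Big].
\end{equation}
\end{lemma}
\begin{proof}
Write $J(u)-\log Z=\E_{\PP^0}[e^{\cL_u}(\cL_u+g(X_K))]$. The integrand is a smooth function of the $K$ vectors $u_k(X_k)$. For $u$ in a bounded set, the integrand and its first two derivatives in these vectors are bounded by $C\exp(C\sum_k|X_{k+1}-X_k|)$, which is $\PP^0$-integrable. This gives the regularity. Differentiation under the integral gives (\ref{eq:DJ}) with $S+1$ in place of $S$, and the constant contributes zero.
\end{proof}

At iteration $n$, the algorithm draws $m\ge2$ independent paths $X^1,\dots,X^m$ using the current drift $u^n=u(\cdot\,;\theta_n)$. Let $S^j$ be the value of $S$ on path $j$ and let $\bar S$ be their mean. The trajectory balance and log-variance losses are
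\begin{equation*}
\frac1{2m}\sum_{j=1}^m(S^j-s_n)^2\qquad\text{and}\qquad\frac1{2(m-1)}\sum_{j=1}^m(S^j-\bar S)^2 .
\end{equation*}
Here $s_n$ is a trained estimate of $-\log Z$. We take $s_0=0$ and $s_{n+1}=s_n+\eta'(\bar S-s_n)$ for any fixed $\eta'\in[0,1]$. Both losses are differentiated with the paths held fixed. If $\Phi_\theta(z)$ denotes the Jacobian of the network output with respect to $\theta$, the SGD update is
\begin{equation}\label{eq:sgd}
\theta_{n+1}=\theta_n-\eta\sum_{j,k}\Phi_{\theta_n}\big(z(k,X^j_k)\big)^\top y^j_k,
\end{equation}
where
\begin{equation*}
y^j_k=\frac{S^j-s_n}m\sqrt h\,\xi_k^j\qquad\text{or}\qquad y^j_k=\frac{S^j-\bar S}{m-1}\sqrt h\,\xi^j_k .
\end{equation*}

For any drift $u$, let $\nabla J(u)\in\cH$ represent the restriction of $DJ(u)$ to $\cH$. For both losses,
\begin{equation}\label{eq:unbiased}
\widehat\nabla_n:=\sum_{j,k}\kappa\big(\cdot,(k,X^j_k)\big)y^j_k\quad\text{has conditional mean}\quad\nabla J(u^n).
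\end{equation}
This follows from (\ref{eq:DJ}), because $s_n$ is determined by earlier batches and the sample covariance is unbiased. The limit dynamics, for large $N$ and small $\eta$ with $t=n\eta$, are
\begin{equation}\label{eq:flow}
\frac{du}{dt}=-\nabla J(u),\qquad u(t)\in u(0)+\cH .
\end{equation}
By Lemma \ref{L:grad} there is a unique local solution, and
\begin{equation}\label{eq:dissipation}
\frac d{dt}J(u(t))=-\norm{\nabla J(u(t))}_\cH^2 .
\end{equation}
Since $J\ge0$, we get $\norm{u(t)-u(0)}_\cH^2\le tJ(u(0))$. Hence the solution is global.

In Sections \ref{S:Rd} and \ref{S:lower} we also consider clipping. The network output is then called $v$, and the drift $u_k(x)$ is the projection of $v_k(x)$ onto the ball of radius $B$. The projection is skipped when $S$ is differentiated, and the penalty $\frac h2\sum_k|v_k(X_k)-u_k(X_k)|^2$ is added for each sampled path. The limit dynamics become
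\begin{equation}\label{eq:clipflow}
\begin{aligned}
\Big\langle\frac{dv}{dt},\phi\Big\rangle_\cH&=-\cG(v)[\phi]\qquad\text{for all }\phi\in\cH,\\
\cG(v)[\phi]&=DJ(u)[\phi]+h\sum_k\E\big[(v_k-u_k)(X_k)\cdot\phi_k(X_k)\big].
\end{aligned}
\end{equation}
For $B<\infty$, the argument of Lemma \ref{L:grad} shows that $\cG$ is locally Lipschitz with linear growth, so the solution is again global. For $B=\infty$ we have $v=u$ and $\cG=DJ$, which is (\ref{eq:flow}).

\begin{lemma}\label{L:ntk}
The kernel (\ref{eq:ntk}) satisfies Assumption \ref{A:kernel}, and its space $\cH$ contains every smooth periodic drift.
\end{lemma}
\begin{proof}
It suffices to consider scalar functions. The eigenvalue of (\ref{eq:ntk}) on spherical harmonics of degree $j$ is positive for $j=1$ and for even $j$, and is zero for odd $j\ge3$. For large even $j$ it is asymptotic to a constant times $j^{-(2d+3)}$. See \cite[Proposition 5]{BM} and \cite[Appendix D]{Bach}. Up to equivalence of norms, the RKHS on $\mathbb S^{2d+2}$ is thus the sum of the linear functions and the even functions in the Sobolev space $H^{d+3/2}(\mathbb S^{2d+2})$. The space $\cH$ consists of the compositions of these functions with $z$, with the quotient norm.

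The sets $\mathcal Z_k=z(k,\R^d)$ are disjoint embedded tori in an open hemisphere. Choose a smooth function $\chi_k$, supported in that hemisphere, which equals one on $\mathcal Z_k$ and zero on the other tori. The map $f\mapsto\chi_kf+(\chi_kf)(-\,\cdot)$ is bounded from $H^{d+3/2}$ into its even part, and it acts as $\Pi_k$ on $\bigcup_j\mathcal Z_j$. This gives $\Lambda$.

A smooth function on $\bigcup_j\mathcal Z_j$ has a smooth extension supported in the hemisphere, and hence a smooth even extension. So $\cH$ contains all smooth periodic drifts, and these are dense.
\end{proof}

\section{The Optimal Drift and Fixed Points of Training}\label{S:fixed}

Define the value functions by $V_K=g$ and
\begin{equation}\label{eq:bellman}
F_k=P_hV_{k+1},\qquad V_k(x)=\min_{a\in\R^d}\Big\{\frac h2|a|^2+F_k(x+ha)\Big\}.
\end{equation}
We first bound their curvature uniformly in $K$.

\begin{lemma}\label{L:value}
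For every $k<K$ we have $\norm{\nabla^2F_k}\le M$. The minimizer $u_k^*(x)$ in (\ref{eq:bellman}) is unique and equals $-\nabla V_k(x)$. It is smooth with bounded derivatives, $|u^*_k|\le G$, and $\norm{\nabla u_k^*}\le\frac43M$. If $g$ is periodic, so is $u^*$.
\end{lemma}
\begin{proof}
Both operations in (\ref{eq:bellman}) preserve periodicity and the Lipschitz constant $G$. In particular, $F_k$ is smooth and its derivatives of positive order are bounded.

Suppose that $\norm{\nabla^2F_j}\le M$ for some $j$. As $hM\le\frac14$, the minimization at step $j$ is strongly convex. Let $T_j$ be the inverse of the diffeomorphism $y\mapsto y+h\nabla F_j(y)$, so that $\norm{\nabla T_j}\le\frac43$. The first-order condition and the envelope theorem give
\begin{equation}\label{eq:ustar}
T_j(x)=x+hu^*_j(x),\qquad -u_j^*=\nabla V_j=\nabla F_j\circ T_j .
\end{equation}
This proves the assertions about $u^*_j$. It also shows that $|\nabla(V_j-F_j)|\le hMG$.

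We now prove the bound on $\nabla^2F_k$ by backward induction, assuming it for all $j>k$. For $1\le n\le K-k$,
\begin{equation*}
F_k=P_{nh}V_{k+n}+\sum_{i=1}^{n-1}P_{ih}(V_{k+i}-F_{k+i}).
\end{equation*}
For Lipschitz $f$, the formula $\nabla^2P_sf(x)=s^{-1/2}\E[\nabla f(x+\sqrt s\xi)\xi^\top]$ gives $\norm{\nabla^2P_sf}\le s^{-1/2}\sup|\nabla f|$. Therefore
\begin{equation*}
\norm{\nabla^2F_k}\le\norm{\nabla^2P_{nh}V_{k+n}}+2MG\sqrt{(n-1)h}.
\end{equation*}
Take $n=\min\{K-k,\lceil1/(16G^2h)\rceil\}$. The second term is at most $M/2$. The first is at most $L$ if $n=K-k$, and at most $G/\sqrt{nh}\le4G^2$ otherwise. In both cases it is at most $M/2$.
\end{proof}

The excess cost of an action $a$ is
\begin{equation*}
A_k(x,a)=\frac h2|a|^2+F_k(x+ha)-V_k(x).
\end{equation*}
Its Hessian in $a$ differs from $hI$ by at most $h/4$ in norm. With $e=a-u_k^*(x)$, it follows that
\begin{equation}\label{eq:A}
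\frac38h|e|^2\le A_k(x,a)\le\frac58h|e|^2,\qquad|\nabla_aA_k(x,a)-he|\le\frac h4|e| .
\end{equation}

\begin{theorem}\label{T:opt}
The drift $u^*$ minimizes $J$, and $J^*\le2dM^2/K$. For every drift $u$,
\begin{equation}\label{eq:pd}
\cE(u)=\sum_k\varepsilon_k,\qquad\text{where }\varepsilon_k=\E A_k(X_k,u_k(X_k)).
\end{equation}
\end{theorem}
\begin{proof}
We have $\varepsilon_k=\E[\frac h2|u_k(X_k)|^2+V_{k+1}(X_{k+1})-V_k(X_k)]$, and the sum over $k$ equals $J(u)-\log Z-V_0(0)$. Each $\varepsilon_k$ is non-negative and vanishes for $u=u^*$. This proves (\ref{eq:pd}) and shows that $J^*=V_0(0)+\log Z$.

To bound $J^*$, fix $k$ and $x$, let $a=u^*_k(x)$, and put
\begin{equation*}
\psi(\xi)=\frac h2|a|^2+\sqrt h\,a\cdot\xi+V_{k+1}(x+ha+\sqrt h\,\xi).
\end{equation*}
Then $\E\psi=V_k(x)$, and a Gaussian change of variables gives $\E e^{-\psi}=P_he^{-V_{k+1}}(x)$. By (\ref{eq:ustar}), $\E\nabla\psi=0$. Also $\norm{\nabla^2\psi}\le\lambda:=\frac43hM\le\frac13$, so the Gaussian Poincar\'e inequality gives $\E|\nabla\psi|^2\le d\lambda^2$.

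Let $\mu$ be the probability measure proportional to $e^{-\psi}\gamma$. By Talagrand's inequality \cite{Talagrand}, there is a coupling $(\xi,\xi+\zeta)$ of $\gamma$ and $\mu$ with $\frac12\E|\zeta|^2\le\KL(\mu\|\gamma)$. Hence
\begin{align*}
-\log\E e^{-\psi}&=\E\psi(\xi+\zeta)+\KL(\mu\|\gamma)\\
&\ge\E\Big[\psi(\xi)+\nabla\psi(\xi)\cdot\zeta+\frac{1-\lambda}2|\zeta|^2\Big]\ge V_k(x)-\frac{d\lambda^2}{2(1-\lambda)}.
\end{align*}
Thus $P_he^{-V_{k+1}}\le e^{2dh^2M^2}e^{-V_k}$. Applying this $K$ times gives $Z=P_1e^{-g}(0)\le e^{2dhM^2}e^{-V_0(0)}$, as required.
\end{proof}

For a drift $u$, define the excess cost still to be paid by $W_K=0$ and
\begin{equation*}
W_k(x)=A_k(x,u_k(x))+P_hW_{k+1}(x+hu_k(x)).
\end{equation*}
Then $W_k\ge0$ and $\E W_{k+1}(X_{k+1})=\varepsilon_{>k}:=\sum_{j>k}\varepsilon_j$. The later steps enter the gradient at step $k$ through
\begin{equation*}
\beta_k=\E[\xi_kW_{k+1}(X_{k+1})\mid X_k],\qquad b_k=\E|\beta_k|^2 .
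\end{equation*}
The following one-step inequality underlies all our convergence results.

\begin{lemma}\label{L:key}
Let $v$ and $\hat v$ be drifts, and let $u$ be $v$ clipped at a radius $B\in[G,\infty]$. Put $\delta_k^2=h\E|\hat v_k(X_k)-u^*_k(X_k)|^2$. Then
\begin{equation*}
\cG(v)[\Pi_k(v-\hat v)]\ge\varepsilon_k-5b_k-7\delta_k^2 .
\end{equation*}
\end{lemma}
\begin{proof}
We differentiate $\cE(u)=\E_{\PP^0}[e^{\cL_u}\sum_jA_j(X_j,u_j(X_j))]$ in the direction $\Pi_k\phi$, as in Lemma \ref{L:grad}. The costs with $j\le k$ are independent of $\xi_k$, and the sum of the others has conditional mean $W_{k+1}(X_{k+1})$. With all functions evaluated at $X_k$, we get
\begin{equation*}
\cG(v)[\Pi_k\phi]=\E\big[(R+\sqrt h\,\beta_k)\cdot\phi_k\big],\qquad R=\nabla_aA_k(X_k,u_k)+h(v_k-u_k).
\end{equation*}
Let $e=v_k-u_k^*$ and $q=h\E|e|^2$. Since $|u_k^*|\le B$ and projection is non-expansive, $|u_k-u_k^*|\le|e|$. So (\ref{eq:A}) gives $|R-he|\le\frac h4|e|$ and $\varepsilon_k\le\frac58q$. For $\phi_k=e+(u_k^*-\hat v_k)$, the Cauchy--Schwarz inequality yields
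\begin{equation*}
\cG(v)[\Pi_k(v-\hat v)]\ge\frac34q-\frac54\sqrt q\,\delta_k-\sqrt{b_k}\,(\sqrt q+\delta_k).
\end{equation*}
The claim follows from the three inequalities
\begin{equation*}
\frac54\sqrt q\,\delta_k\le\frac q{16}+\frac{25}4\delta_k^2,\qquad\sqrt{b_kq}\le\frac q{16}+4b_k,\qquad\sqrt{b_k}\,\delta_k\le b_k+\frac{\delta_k^2}4 .\qedhere
\end{equation*}
\end{proof}

\begin{lemma}\label{L:b}
For every drift $u$,
\begin{equation}\label{eq:bvar}
b_k\le\E\big[W_{k+1}(X_{k+1})^2\big]-\E\big[\big(W_k(X_k)-A_k(X_k,u_k(X_k))\big)^2\big].
\end{equation}
If $g$ and $u$ are $\ell$-periodic, then also
\begin{equation}\label{eq:btorus}
b_k\le\Gamma^2\varepsilon_{>k}^2,\qquad\text{where }\Gamma=\sqrt h\,\frac{\max|\nabla p_h|}{\min p_h}.
\end{equation}
\end{lemma}
\begin{proof}
The coordinates of $\xi_k$ are centered and orthonormal. By Bessel's inequality, $|\beta_k|^2\le\mathrm{Var}(W_{k+1}(X_{k+1})\mid X_k)$. Taking expectations gives (\ref{eq:bvar}).

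In the periodic case, $W_{k+1}$ is periodic and non-negative. Therefore
\begin{equation*}
|\beta_k|=\sqrt h\,\big|\nabla P_hW_{k+1}(X_k+hu_k(X_k))\big|\le\sqrt h\max|\nabla p_h|\int_{\mathbb T}W_{k+1}.
\end{equation*}
Whatever the drift, $X_{k+1}$ modulo $\ell$ has density at least $\min p_h$. Hence $\varepsilon_{>k}\ge\min p_h\int_{\mathbb T}W_{k+1}$, which proves (\ref{eq:btorus}).
\end{proof}

\begin{corollary}
If $DJ(u)=0$, then $u$ is a global minimizer of $J$.
\end{corollary}
\begin{proof}
Lemma \ref{L:key} with $B=\infty$ and $\hat v=u^*$ gives $\varepsilon_k\le5b_k$. If $\varepsilon_{>k}=0$, then $W_{k+1}(X_{k+1})=0$ almost surely, so $b_k=0$. By backward induction, every $\varepsilon_k$ vanishes.
\end{proof}

\section{Global Convergence of the Limit Dynamics as $t\to\infty$}\label{S:limit}

In this section Assumptions \ref{A:target}, \ref{A:periodic} and \ref{A:kernel} hold, and there is no clipping. The constant $\Gamma$ in (\ref{eq:btorus}) does not depend on the size or the regularity of the drift. This is what allows us to prove (\ref{eq:informal}) on a whole sublevel set.

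\begin{lemma}\label{L:two}
Let $u$ be a periodic drift.
\begin{enumerate}
\item[(i)] Suppose that $\cE(u)\le\bar E$, and let $C_1=(K\Lambda+7)(1+5\Gamma^2\bar E)^K$. Then, for every $\hat u\in u+\cH$,
\begin{equation*}
\cE(u)\le C_1\big(\norm{\nabla J(u)}_\cH\norm{u-\hat u}_\cH+\norm{\hat u-u^*}_\infty^2\big).
\end{equation*}
\item[(ii)] If $\cE(u)\le e_0:=1/(10K\Gamma^2)$, then $DJ(u)[u-u^*]\ge\frac12\cE(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma \ref{L:key} and (\ref{eq:btorus}), every drift $\hat u$ satisfies
\begin{equation}\label{eq:slice}
\varepsilon_k\le DJ(u)[\Pi_k(u-\hat u)]+5\Gamma^2\varepsilon_{>k}^2+7h\norm{\hat u-u^*}_\infty^2 .
\end{equation}
In case (i), Assumption \ref{A:kernel} and $\varepsilon_{>k}\le\bar E$ then give
\begin{equation*}
\varepsilon_{>k-1}\le(1+5\Gamma^2\bar E)\,\varepsilon_{>k}+\Lambda\norm{\nabla J(u)}_\cH\norm{u-\hat u}_\cH+7h\norm{\hat u-u^*}^2_\infty .
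\end{equation*}
Iterating from $\varepsilon_{>K-1}=0$ to $\varepsilon_{>-1}=\cE(u)$ proves (i). For (ii), sum (\ref{eq:slice}) over $k$ with $\hat u=u^*$. This gives $\cE(u)\le DJ(u)[u-u^*]+5K\Gamma^2\cE(u)^2$.
\end{proof}

\begin{theorem}\label{T:global}
For every continuous periodic initial drift $u(0)$, the solution of (\ref{eq:flow}) satisfies $\lim_{t\to\infty}\cE(u(t))=0$.
\end{theorem}
\begin{proof}
Let $\bar E=\cE(u(0))$, fix $\epsilon>0$, and put $c=\epsilon/(2C_1)$. By density, there is a $\hat u\in u(0)+\cH$ with $\norm{\hat u-u^*}_\infty^2\le c$. Define
\begin{equation*}
r(t)=1+\norm{u(0)-\hat u}_\cH+\int_0^t\norm{\nabla J(u(s))}_\cH\,ds,
\end{equation*}
so that $\norm{u(t)-\hat u}_\cH\le r(t)$.

Suppose that $\cE(u(T))\ge\epsilon$. By (\ref{eq:dissipation}), $\epsilon\le\cE(u(t))\le\bar E$ on $[0,T]$. Lemma \ref{L:two}(i) gives $rr'\ge c$ on this interval, and so $r(T)^2\ge2cT$. On the other hand, (\ref{eq:dissipation}) gives
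\begin{equation*}
\bar E\ge\int_0^Tr'(t)^2\,dt\ge c\int_0^T\frac{r'(t)}{r(t)}\,dt=c\log\frac{r(T)}{r(0)} .
\end{equation*}
Together these imply $T\le r(0)^2e^{2\bar E/c}/(2c)$. Hence $\cE(u(t))<\epsilon$ for all $t$ beyond this bound.
\end{proof}

We next prove the rate. We allow a small error in the dynamics, which in Section \ref{S:finite} will absorb the sampling noise and the effect of finite width.

\begin{lemma}\label{L:perturbed}
Suppose that $u^*-u(0)\in\cH$. There are constants $T_0,R_0,C_0$ with the following property. Let $T\ge T_0$ and $T'\le T$. Let $v:[0,T']\to u(0)+\cH$ be continuous and piecewise $C^1$, with $v(0)=u(0)$ and
\begin{equation}\label{eq:defect}
\norm{v'(t)+\nabla J(v(t))}_\cH\le1/T .
\end{equation}
Then $\norm{v(t)-u(0)}_\cH\le R_0$ and $\cE(v(t))\le C_0/t$ for all $0<t\le T'$.
\end{lemma}
\begin{proof}
By (\ref{eq:defect}),
\begin{equation*}
\frac d{dt}\cE(v)\le-\norm{\nabla J(v)}_\cH^2+\frac1T\norm{\nabla J(v)}_\cH\le\frac1{4T^2}.
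\end{equation*}
Consequently,
\begin{equation}\label{eq:almost}
\cE(v(t))\le\cE(v(s))+\frac1{4T}\qquad\text{for }s\le t\le T'.
\end{equation}

By Theorem \ref{T:global}, the exact solution has $\cE(u(t_0))\le e_0/3$ for some $t_0\ge1$. Lemma \ref{L:grad} and Gronwall's inequality give $\norm{v(t)-u(t)}_\cH\le C/T\le1$ for $t\le\min(t_0,T')$, provided $T_0$ is large. If $T'\le t_0$, this and (\ref{eq:almost}) prove the lemma.

Otherwise, for $T_0$ large we have $\cE(v(t_0))\le2e_0/3$, and (\ref{eq:almost}) gives $\cE(v(t))\le e_0$ on $[t_0,T']$. Let $r(t)=\norm{v(t)-u^*}_\cH$. On that interval, Lemma \ref{L:two}(ii) gives
\begin{equation*}
\frac d{dt}r(t)^2\le-\cE(v(t))+\frac{2r(t)}T .
\end{equation*}
It follows first that $r(t)\le r_0:=\norm{u(t_0)-u^*}_\cH+2$, which provides $R_0$. It follows next that $\int_{t_0}^t\cE(v(s))\,ds\le r_0^2+2r_0$. Averaging (\ref{eq:almost}) over $s\in[t_0,t]$, we obtain
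\begin{equation*}
\cE(v(t))\le\frac{r_0^2+2r_0}{t-t_0}+\frac1{4T}.
\end{equation*}
This is the required bound for $t\ge2t_0$. For $t\le2t_0$, use (\ref{eq:almost}) with $s=0$.
\end{proof}

The exact solution satisfies (\ref{eq:defect}) for every $T$. With Lemmas \ref{L:ntk} and \ref{L:value}, this gives the following.

\begin{corollary}
If $u^*-u(0)\in\cH$, then $\cE(u(t))\le C_0/t$ for all $t>0$. This holds for the ReLU kernel (\ref{eq:ntk}) and every smooth periodic $u(0)$.
\end{corollary}

\section{Global Convergence of Stochastic Gradient Descent for Finite $N$}\label{S:finite}

We begin with a uniform version of the standard estimate for the tangent kernel near initialization (compare \cite{Du}).

\begin{lemma}\label{L:lazy}
Let Assumption \ref{A:net} hold and let $\rho\in(0,1)$. There is a $C=C(d,\rho)$ such that, with probability at least $1-\rho$,
\begin{equation*}
\norm{\Phi_\theta(z)\Phi_{\theta'}(z')^\top-\kappa(z,z')I_d}\le C(R^2/N)^{1/6}
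\end{equation*}
for all $R\in[1,\sqrt N]$, all $\theta,\theta'$ within Euclidean distance $R$ of $\theta_0$, and all $z,z'\in\mathbb S^{2d+2}$.
\end{lemma}
\begin{proof}
The blocks of $\Phi_\theta(z)$ are $N^{-1/2}\sigma(w^i\cdot z)I_d$ and $N^{-1/2}\mathbf 1_{w^i\cdot z>0}\,c^iz^\top$. The functions $\sigma(w\cdot z)$, $\mathbf 1_{w\cdot z>0}$ and $\mathbf 1_{|w\cdot z|\le a}$ of $w$, indexed by $z$ and $a>0$, form VC-subgraph classes with envelope $1+|w|$. These classes and their products, also after multiplication by $(z\cdot z')$ and an entry of $cc^\top$, have finite uniform entropy integrals. For such classes, the expected uniform deviation of an average of $N/2$ independent terms is $O(N^{-1/2})$ \cite[Theorems 2.6.7, 2.10.20 and 2.14.1]{VW}. By Markov's inequality, with probability at least $1-\rho$ we have, for all $z,z',a$,
\begin{align*}
\norm{\Phi_{\theta_0}(z)\Phi_{\theta_0}(z')^\top-\kappa(z,z')I_d}&\le CN^{-1/2},\\
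N^{-1}\#\{i:|w_0^i\cdot z|\le a\}&\le a+CN^{-1/2}.
\end{align*}

If $\mathbf 1_{w^i\cdot z>0}\ne\mathbf 1_{w_0^i\cdot z>0}$, then either $|w_0^i\cdot z|\le a$ or $|w^i-w_0^i|>a$. At most $R^2/a^2$ units are of the second kind. Therefore
\begin{equation*}
\norm{\Phi_\theta(z)-\Phi_{\theta_0}(z)}^2\le C\Big(\frac{R^2}N+a+N^{-1/2}+\frac{R^2}{Na^2}\Big).
\end{equation*}
Take $a=(R^2/N)^{1/3}$. Since $\norm{\Phi_{\theta_0}(z)}\le C$, the lemma follows.
\end{proof}

\begin{theorem}\label{T:sgd}
Let Assumptions \ref{A:target}--\ref{A:net} hold and let $\rho\in(0,1)$. There is a constant $C_*$, depending only on $g,K,d,\ell,m$ and $\rho$, with the following property. If
\begin{equation*}
T\ge C_*,\qquad N\ge C_*T^{14},\qquad0<\eta\le\frac1{C_*T^3},
\end{equation*}
then, for either loss, the iterates (\ref{eq:sgd}) satisfy
\begin{equation*}
\cE(u^n)\le\frac{C_*}{n\eta}\qquad\text{for all }1\le n\le T/\eta
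\end{equation*}
with probability at least $1-\rho$.
\end{theorem}
\begin{proof}
By Lemmas \ref{L:ntk} and \ref{L:value}, Lemma \ref{L:perturbed} applies with $u(0)=0$. Note that $\norm{\phi}_\infty\le\norm{\phi}_\cH$, since $\kappa(z,z)=1$. Let $\nu$ be the first $n$ with $\norm{u^n}_\infty>R_0+1$, and let $\bar n=\min(\nu,\lfloor T/\eta\rfloor)$. The constants $C$ and $C_2\ge1$ below do not depend on $T$, $N$, $\eta$ or $C_*$.

\smallskip
\underline{Step 1: the sampling noise.} Let $Y_n=\sum_{j,k}|y_k^j|$ at iteration $n$, so that $\norm{\widehat\nabla_n}_\cH\le Y_n$. For $n<\nu$ we have $|S^j|\le C(1+\sum_k|\xi^j_k|)$. The number $s_n$ is a deterministic convex combination of zero and earlier batch means, so $\E[s_n^2\mathbf 1_{n<\nu}]\le C$. Hence $\E[Y_n^2\mathbf 1_{n<\nu}]\le C$. By (\ref{eq:unbiased}) and the inequalities of Doob and Markov, with probability at least $1-\rho/2$,
\begin{equation}\label{eq:noise}
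\max_{n\le\bar n}\norm[\Big]{\eta\sum_{i<n}\big(\widehat\nabla_i-\nabla J(u^i)\big)}_\cH\le C_2\sqrt{\eta T},\qquad\eta\sum_{i<\bar n}Y_i\le C_2T .
\end{equation}
We work on the intersection of this event with the event of Lemma \ref{L:lazy} for $\rho/2$.

\smallskip
\underline{Step 2: the finite width.} Let $R=2C_2T$. For $C_*$ large, $R\le\sqrt N$ and the error in Lemma \ref{L:lazy} is at most $\delta_N=C(T^2/N)^{1/6}\le1$. Thus $\norm{\Phi_\theta(z)}\le2$ whenever $|\theta-\theta_0|\le R$. By induction, (\ref{eq:sgd}) and (\ref{eq:noise}) give $|\theta_n-\theta_0|\le2\eta\sum_{i<n}Y_i\le R$ for all $n\le\bar n$.

At each input $z$,
\begin{equation*}
u^{n+1}-u^n=\int_0^1\Phi_{\theta_n+s(\theta_{n+1}-\theta_n)}(z)\,(\theta_{n+1}-\theta_n)\,ds .
\end{equation*}
This holds for ReLU units because each pre-activation is affine in $s$, and so vanishes either identically or at no more than one point. Substituting (\ref{eq:sgd}) and using Lemma \ref{L:lazy}, we get
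\begin{equation}\label{eq:step}
\norm{u^{n+1}-u^n+\eta\widehat\nabla_n}_\infty\le\eta\,\delta_NY_n\qquad\text{for }n<\bar n.
\end{equation}

\smallskip
\underline{Step 3: comparison with the limit dynamics.} Define $v(n\eta)=-\eta\sum_{i<n}\nabla J(u^i)\in\cH$ for $n\le\bar n$, and interpolate linearly. By (\ref{eq:noise}) and (\ref{eq:step}),
\begin{equation*}
\max_{n\le\bar n}\norm{u^n-v(n\eta)}_\infty\le\Delta:=C_2\big(\sqrt{\eta T}+T\delta_N\big)\le\frac{C}{C_*^{1/6}T}.
\end{equation*}
For $n<\bar n$ and $t\in(n\eta,(n+1)\eta)$, we have $v'(t)=-\nabla J(u^n)$ and $\norm{v(t)-u^n}_\infty\le\Delta+C\eta$. By Lemma \ref{L:grad},
\begin{equation*}
\norm{v'(t)+\nabla J(v(t))}_\cH\le C(\Delta+\eta).
\end{equation*}
For $C_*$ large, both this quantity and $\Delta$ are at most $1/T$.

Lemma \ref{L:perturbed} with $T'=\bar n\eta$ now gives $\norm{u^{\bar n}}_\infty\le R_0+\Delta\le R_0+1$. Hence $\bar n\ne\nu$, and so $\bar n=\lfloor T/\eta\rfloor$. The same lemma and the Lipschitz continuity of $J$ give
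\begin{equation*}
\cE(u^n)\le\frac{C_0}{n\eta}+C\Delta\le\frac{C_0+C}{n\eta}\qquad\text{for }1\le n\le T/\eta .\qedhere
\end{equation*}
\end{proof}

For a fixed target and a fixed $K$, it follows from (\ref{eq:accuracy}) that $O(\epsilon^{-4})$ iterations suffice for a KL error of at most $\epsilon+2dM^2/K$.

\section{Global Convergence for Targets on $\R^d$}\label{S:Rd}

We now drop Assumption \ref{A:periodic}. The bound (\ref{eq:btorus}) is no longer available, so we use (\ref{eq:bvar}) and give each step its own network. Let $\kappa_0$ be a continuous kernel on $\R^d$ with $\kappa_0(x,x)\le1$, and let $\cH_0$ be the RKHS of $\kappa_0I_d$. In this section,
\begin{equation}\label{eq:perstep}
\cH=\cH_0^K,\qquad\norm{\phi}_\cH^2=h\sum_k\norm{\phi_k}_{\cH_0}^2,
\end{equation}
and training starts from zero. An example is a Mat\'ern kernel, for which $\cH_0$ is a Sobolev space. It is the wide limit of a network of random cosine features with Student-distributed frequencies \cite{RR}.

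The maps $\Pi_k$ are now orthogonal projections. For $\hat v\in\cH$, put $Q_k(t)=\frac12\norm{\Pi_k(v(t)-\hat v)}_\cH^2$. By (\ref{eq:clipflow}) and Lemma \ref{L:key},
\begin{equation}\label{eq:Qk}
Q_k'\le-\varepsilon_k+5b_k+7\delta_k^2 .
\end{equation}

\begin{theorem}\label{T:Rd}
Suppose that there is no clipping and that $u^*\in\cH$. Then $\cE(u(t))=o(1/t)$ as $t\to\infty$. The condition $u^*\in\cH$ holds if $\kappa_0$ is a Mat\'ern kernel and $\nabla g\in L^2(\R^d)$.
\end{theorem}
\begin{proof}
Take $\hat v=u^*$, so that $\delta_k=0$. By (\ref{eq:A}), $\sup_xA_j(x,u_j(x))\le\frac54Q_j$. Hence (\ref{eq:bvar}) gives
\begin{equation*}
b_k\le\varepsilon_{>k}\sup_xW_{k+1}(x)\le\frac54\,\varepsilon_{>k}\sum_{j>k}Q_j .
\end{equation*}
Suppose that $Q_j$ is bounded and $\varepsilon_j$ is integrable on $[0,\infty)$ for every $j>k$. Then $b_k$ is integrable, and (\ref{eq:Qk}) shows that $Q_k$ is bounded and $\varepsilon_k$ is integrable. By backward induction, $\int_0^\infty\cE(u(t))\,dt<\infty$. Since $\cE(u(t))$ is non-increasing, $t\cE(u(t))\le2\int_{t/2}^t\cE(u(s))\,ds\to0$.

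For the last assertion, suppose that $\nabla V_{k+1}\in L^2$. Then $\nabla F_k=P_h\nabla V_{k+1}$ and all its derivatives are in $L^2$. The map $T_k$ in (\ref{eq:ustar}) is bi-Lipschitz, and its derivatives of positive order are bounded. So $u_k^*=-\nabla V_k=-\nabla F_k\circ T_k$ and all its derivatives are in $L^2$. Backward induction from $V_K=g$ completes the proof.
\end{proof}

The condition $\nabla g\in L^2$ holds for any target that is proportional to $\gamma$ outside a compact set, whatever its modes inside. With clipping, no such condition is needed. Let $\gamma_s$ be the Gaussian measure $\mathcal N(0,sI_d)$.

\begin{theorem}\label{T:clip}
Let $G\le B<\infty$. For every $\hat v\in\cH$ and $t>0$, the dynamics (\ref{eq:clipflow}) satisfy
\begin{equation*}
\frac1t\int_0^t\cE(u(s))\,ds\le14e^{26B^2}\Big(\frac{\norm{\hat v}_\cH^2}t+h\sum_k\norm{\hat v_k-u_k^*}_{L^4(\gamma_{kh})}^2\Big).
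\end{equation*}
\end{theorem}
\begin{proof}
Let $\lambda=(1+25hB^2)^{-1}$ and $\omega_k=\lambda^{-k}$, so that $1\le\omega_k\le e^{25B^2}$. We abbreviate $W_k(X_k)$ and $A_k(X_k,u_k(X_k))$ to $W_k$ and $A_k$. Multiply (\ref{eq:bvar}) by $\omega_k$, sum over $k$, and shift the index in the first term, using $W_K=0$. This gives
\begin{equation*}
\sum_k\omega_kb_k\le\sum_k\omega_k\E\big[\lambda W_k^2-(W_k-A_k)^2\big]\le\frac\lambda{1-\lambda}\sum_k\omega_k\E A_k^2,
\end{equation*}
where the second step maximizes over the value of $W_k$. By (\ref{eq:A}), $A_k\le\frac52hB^2$. Since $\lambda/(1-\lambda)=1/(25hB^2)$, the right side is at most $\frac1{10}\sum_k\omega_k\varepsilon_k$. Then (\ref{eq:Qk}) yields
\begin{equation}\label{eq:weighted}
\frac d{dt}\sum_k\omega_kQ_k\le-\frac12\cE(u)+7e^{25B^2}\sum_k\delta_k^2 .
\end{equation}

The identity $2\cL_u=\cL_{2u}+h\sum_k|u_k(X_k)|^2$ shows that $\E_{\PP^0}e^{2\cL_u}\le e^{B^2}$. By the Cauchy--Schwarz inequality, $\delta_k^2\le he^{B^2/2}\norm{\hat v_k-u_k^*}^2_{L^4(\gamma_{kh})}$. Finally, $\sum_k\omega_kQ_k(0)\le\frac12e^{25B^2}\norm{\hat v}_\cH^2$. Integrating (\ref{eq:weighted}) proves the theorem.
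\end{proof}

\begin{remark}
Take $B=G$ and a Mat\'ern kernel. Each $u_k^*$ is bounded by $G$ and is $\frac43M$-Lipschitz. For $\delta\le1$, mollifying it and cutting it off gives a $\hat v_k$ with $L^4(\gamma_{kh})$ error at most $\delta$ and norm at most $((2+M)/\delta)^C$, where $C$ depends only on $d$ and $\kappa_0$. So for $\epsilon\le1$ the average excess loss is at most $\epsilon$ after time $e^{CG^2}((2+L)/\epsilon)^C$, uniformly in $K$.
\end{remark}

\section{Duration of Mode Collapse}\label{S:lower}

We finish by showing that exponential dependence on $G^2$ cannot be avoided. Fix a smooth $6$-periodic function $\chi:\R\to[0,1]$ that vanishes on $[-1,1]$ and equals one on $[2,4]$. For $r\ge5$, let
\begin{equation}\label{eq:hard}
g(x)=-5r^2\chi(x_1/r),\qquad U=\{x:|x_1|\le r\}.
\end{equation}
This $g$ is periodic, with $G$ a constant multiple of $r$ and $L$ a constant. The target has a local mode at the origin. Nearly all its mass lies in other modes, because
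\begin{equation*}
\pi(U)\le\frac1Z,\qquad Z\ge e^{5r^2}\gamma(2r\le x_1\le3r)\ge\frac r3e^{r^2/2}\ge100 .
\end{equation*}
To fix the unit of training time, we assume that
\begin{equation}\label{eq:unit}
h\sum_k\sup_x|\phi_k(x)|^2\le\norm{\phi}_\cH^2\qquad\text{for all }\phi\in\cH.
\end{equation}
This holds for both (\ref{eq:ntk}) and (\ref{eq:perstep}).

\begin{theorem}\label{T:lower}
Consider the target (\ref{eq:hard}), for which $\pi(U)\le0.01$. Let $K\ge1$ and $B\in(0,\infty]$ be arbitrary, let (\ref{eq:unit}) hold, and start (\ref{eq:clipflow}) from zero. Then the sampler satisfies $\PP(X_K\in U)\ge0.99$ at all training times
\begin{equation*}
t\le\frac{e^{(r-1)^2/2}}{50r^4}.
\end{equation*}
If $K=1$ and $B=\infty$, it satisfies this bound for all $t\ge0$.
\end{theorem}
\begin{proof}
Let $a_v=h\sum_k|v_k(X_k)|^2$, define $a_u$ likewise, and let $\mathcal M=\sqrt h\sum_kv_k(X_k)\cdot\xi_k$. Then $\E\mathcal M^2=\E a_v$.

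Suppose that $\norm{v}_\cH\le1$. By (\ref{eq:unit}), $a_u\le a_v\le1$. The total displacement $h\sum_ku_k(X_k)$ therefore has norm at most one, and
\begin{equation}\label{eq:tail}
\PP(X_K\notin U)\le2e^{-(r-1)^2/2}\le0.01 .
\end{equation}
Since $S=\frac12a_u+\sqrt h\sum_ku_k(X_k)\cdot\xi_k+g(X_K)$, equations (\ref{eq:DJ}) and (\ref{eq:clipflow}) give
\begin{equation*}
\cG(v)[v]=\E a_v+\frac12\E[a_u\mathcal M]+\E[g(X_K)\mathcal M].
\end{equation*}
We have $|\E[a_u\mathcal M]|\le\E a_v$, because $a_u^2\le a_v$. Also $|\E[g(X_K)\mathcal M]|\le\frac12\E a_v+\frac12\E g(X_K)^2$. As $g$ vanishes on $U$, we conclude that
\begin{equation*}
\frac d{dt}\norm{v}_\cH^2=-2\cG(v)[v]\le\E g(X_K)^2\le50r^4e^{-(r-1)^2/2}.
\end{equation*}
So $\norm{v(t)}_\cH\le1$, and (\ref{eq:tail}) holds, up to the stated time.

If $K=1$ and $B=\infty$, the objective depends only on $a=u_0(0)$, through $J-\log Z=\frac12|a|^2+\E g(a+\xi)$. This is non-positive at $a=0$. For $|a|=1$ it is at least $\frac12-10r^2e^{-(r-1)^2/2}>0$. Since $J$ does not increase during training, $|a|<1$ for all $t$, and (\ref{eq:tail}) holds at all times.
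\end{proof}

\begin{thebibliography}{99}

\bibitem{Bach} F. Bach. Breaking the curse of dimensionality with convex neural networks. \emph{JMLR}, 18, 2017.

\bibitem{BR} J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 72, 2024.

\bibitem{BM} A. Bietti and J. Mairal. On the inductive bias of neural tangent kernels. \emph{NeurIPS}, 2019.

\bibitem{Blessing} D. Blessing, X. Jia, J. Esslinger, F. Vargas, and G. Neumann. Beyond ELBOs: a large-scale evaluation of variational methods for sampling. \emph{ICML}, 2024.

\bibitem{Brunswic} L. Brunswic. Universality and convergence of generative flows. arXiv:2610.05490, 2026.

\bibitem{Cerami} G. Cerami. Un criterio di esistenza per i punti critici su variet\`a illimitate. \emph{Istit. Lombardo Accad. Sci. Lett. Rend. A}, 112, 1978.

\bibitem{CHZ} X. Chen, Y. Hu, and M. Zhao. Landscape of policy optimization for finite horizon MDPs with general state and action. arXiv:2409.17138, 2024.

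\bibitem{DT} R. DeVore and V. Temlyakov. Some remarks on greedy algorithms. \emph{Adv. Comput. Math.}, 5, 1996.

\bibitem{Du} S. Du, X. Zhai, B. P\'oczos, and A. Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.

\bibitem{HRX} Y. Han, M. Razaviyayn, and R. Xu. Stochastic control for fine-tuning diffusion models: optimality, regularity, and convergence. arXiv:2412.18164, 2024.

\bibitem{Hu} R. Hu, Y. Chen, Z. Li, and L. Huang. Towards understanding the training of GFlowNets: a theoretical perspective. arXiv:2610.13711, 2026.

\bibitem{Jacot} A. Jacot, F. Gabriel, and C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. \emph{NeurIPS}, 2018.

\bibitem{Jones} L. K. Jones. On a conjecture of Huber concerning the convergence of projection pursuit regression. \emph{Ann. Statist.}, 15, 1987.

\bibitem{KL} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

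\bibitem{Lahlou} S. Lahlou et al. A theory of continuous generative flow networks. \emph{ICML}, 2023.

\bibitem{TB} N. Malkin, M. Jain, E. Bengio, C. Sun, and Y. Bengio. Trajectory balance: improved credit assignment in GFlowNets. \emph{NeurIPS}, 2022.

\bibitem{Malkin} N. Malkin et al. GFlowNets and variational inference. \emph{ICLR}, 2023.

\bibitem{NR} N. N\"usken and L. Richter. Solving high-dimensional Hamilton--Jacobi--Bellman PDEs using neural networks: perspectives from the theory of controlled diffusions and measures on path space. \emph{Partial Differ. Equ. Appl.}, 2, 2021.

\bibitem{RR} A. Rahimi and B. Recht. Random features for large-scale kernel machines. \emph{NeurIPS}, 2007.

\bibitem{RSZ} C. Reisinger, W. Stockinger, and Y. Zhang. Linear convergence of a policy gradient method for some finite horizon continuous time control problems. \emph{SIAM J. Control Optim.}, 61, 2023.

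\bibitem{RB} L. Richter and J. Berner. Improved sampling via learned diffusions. \emph{ICLR}, 2024.

\bibitem{SSC} J. Sirignano, K. Spiliopoulos, and S. Cohen. Global convergence of DGM and PINN algorithms for solving nonlinear PDEs. arXiv:2607.24726, 2026.

\bibitem{Talagrand} M. Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem{TR} B. Tzen and M. Raginsky. Theoretical guarantees for sampling and inference in generative models with latent diffusions. \emph{COLT}, 2019.

\bibitem{VW} A. van der Vaart and J. Wellner. \emph{Weak Convergence and Empirical Processes}. Springer, 1996.

\bibitem{DDS} F. Vargas, W. Grathwohl, and A. Doucet. Denoising diffusion samplers. \emph{ICLR}, 2023.

\bibitem{WCYW} L. Wang, Q. Cai, Z. Yang, and Z. Wang. Neural policy gradient methods: global optimality and rates of convergence. \emph{ICLR}, 2020.

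\bibitem{PIS} Q. Zhang and Y. Chen. Path integral sampler: a stochastic control approach for sampling. \emph{ICLR}, 2022.

\bibitem{ZL} M. Zhou and J. Lu. A policy gradient framework for stochastic optimal control problems with global convergence guarantee. arXiv:2302.05816, 2023.

\end{thebibliography}

\end{document}
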